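# Subspace Iteration Matches the Matrix–Vector Count of Lanczos for the Smallest Eigenpairs, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lanczos method adapts to the whole spectrum of a matrix but is sequential. Filtered subspace iteration runs on matrix–matrix products, but its known guarantees can be much weaker. We compare the two on each individual matrix. Let $A$ be hermitian of order at most $1/\delta$, with eigenvalues in $[0,1]$ at least $\delta$ apart, and let $\ell=\log(1/\delta)$ be large. Suppose that $T$ steps of single-vector Lanczos, from a unit vector with all eigencomponents at least $\delta$, bring the $s$th Ritz value below the $(s+1)$st eigenvalue. For $C\ell^3\le p<s$, we give a subspace iteration with locking that computes the $s-p$ smallest eigenpairs to accuracy $\delta$ with high probability. It uses $T\,\mathrm{poly}(\ell)$ matrix–vector products, grouped into $(T/p)\,\mathrm{poly}(\ell)$ block products, and builds its filters from short spectral density estimates. The result extends to definite pseudo-hermitian Hamiltonians, at an additive cost governed by the square root of the condition number. The analysis is in exact arithmetic.

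**Keywords.** Subspace iteration, Lanczos method, polynomial filter, locking, spectral density, Bethe–Salpeter equation, parallel eigensolver

## 1. Introduction

Excitation energies of materials are obtained from Bethe–Salpeter Hamiltonians

$$
H=\begin{bmatrix}A&B\\-\bar B&-\bar A\end{bmatrix},\qquad A=A^*,\quad B=B^T,\qquad S=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\qquad SH\succ0, \tag{1.1}
$$

or from the hermitian block $A$ alone. Applications need thousands of the smallest positive eigenpairs. For this task Di Napoli, Richefort and Wu [1] advocate filtered subspace iteration over Lanczos, because it multiplies the matrix by many vectors at once. They leave open how the size of the search space should be chosen from the spectral density.

Their choice raises a basic question: **how many matrix–vector products are lost by giving up Lanczos?** Lanczos draws every eigenvector from one Krylov sequence, each with its own polynomial, and it exploits every gap, cluster and outlier of the spectrum. Subspace iteration pays for its polynomial once per column. If Lanczos finds $s$ eigenpairs with $T$ products, using its polynomials directly as filters costs about $sT$.

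We show that the loss is only polylogarithmic, and that the number of sequential steps can be divided by nearly $s$. A *round* means one multiplication of the matrix by a block of vectors.

**Theorem 1.1.** *There are absolute constants $C$ and $\ell_0$ with the following property. Let $\ell\ge\ell_0$ be an integer and $\delta=e^{-\ell}$. Let $A$ be hermitian of order $n\le1/\delta$, with eigenvalues $0\le\lambda_1<\dots<\lambda_n\le1$ at least $\delta$ apart. Let $p,s,T$ be integers with $C\ell^3\le p<s\le T<n$.*

*Suppose that $T$ Lanczos steps, from a unit vector whose eigencomponents all have modulus at least $\delta$, give Ritz values $\theta_1<\dots<\theta_T$ with*

$$
\theta_s<\lambda_{s+1}. \tag{1.2}
$$

*Then, with probability at least $1-\delta$, Algorithm 2 returns the $s-p$ smallest eigenpairs, with eigenvalue errors and sines of eigenvector angles at most $\delta$. The algorithm receives only $T,p,\ell$ and access to products with $A$. It uses*

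$$
O(\ell^{15}T)\ \text{ matrix–vector products in }\ O(\ell^{9}T/p)\ \text{ rounds.}
$$

Condition (1.2) is much weaker than convergence to a tolerance. A uniformly random complex unit vector meets the assumption on the eigencomponents with probability at least $1-n^2\delta^2$.

Take $s=2p$. Then, up to logarithmic factors, subspace iteration finds $p$ eigenpairs with the work that Lanczos needs for $2p$, in $p$ times fewer rounds.

**Theorem 1.2.** *Let $C,\ell,\delta$ be as above. Let $H$ in (1.1) have order $n\le1/\delta$, and let $\kappa^{-1}I\preceq SH\preceq I$ for a known $\kappa\le1/\delta$. Write its eigenvalues as $\pm\omega_j$ with $0<\omega_1<\dots<\omega_{n/2}$, and assume that the numbers $\lambda_j=\omega_j^2$ are at least $\delta$ apart. Let $C\ell^3\le p<s\le T<n/2$.*

*Suppose that $T$ Lanczos steps for $H^2$ in the $SH$-inner product satisfy (1.2), for a unit starting vector whose component in each eigenspace of $H^2$ has norm at least $\delta$ in that inner product. Then the conclusion of Theorem 1.1 holds for the eigenpairs belonging to $\pm\omega_1,\dots,\pm\omega_{s-p}$, with $O(\ell^7\sqrt\kappa)$ additional products and $O(\ell\sqrt\kappa)$ additional rounds.*

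These are complexity results, and their exponents and constants are too large for direct use. The filters are not Chebyshev polynomials, and unwanted eigenvectors may be locked. We claim no saving over Lanczos in storage or orthogonalization.

### 1.1. State-of-the-art

Chebyshev-filtered subspace iteration goes back to Rutishauser [2] and underlies the ChASE library [3, 1]. With $k$ columns, the classical analysis [4] gives the $j$ smallest eigenpairs after about

$$
k\sqrt{(\lambda_n-\lambda_j)/(\lambda_{k+1}-\lambda_j)}
$$

products, up to a logarithm. This bound involves three eigenvalues. Lanczos can be far faster, and Kuijlaars [5] described its dependence on the whole spectrum asymptotically through potential theory. Lanczos methods for (1.1) were developed in [6, 7].

The closest comparisons concern block Krylov methods. Meyer, Musco and Musco [8] proved that a single vector reproduces the known guarantees of large blocks, up to a logarithm of the smallest gap. Our comparison runs in the opposite direction. Chen, Epperly, Meyer, Musco and Rao [9] and Kressner and Shao [10] treated intermediate block sizes. Their bounds use the entire Krylov space and are either worst-case or stated in terms of gaps. Casulli, Kressner and Shao [11] follow unrestarted Lanczos with a compressed basis, but their method remains sequential. We know of no earlier result bounding the cost of subspace iteration, up to logarithms, by the actual cost of Lanczos on the same matrix.

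Several of our tools have earlier sources. Ritz-type values serve as roots of filters in [12, 13]. Stochastic density estimates are surveyed in [14] and already set the filter interval in ChASE. Our filters are Christoffel-type functions [15]. The damping in Section 3 is in the spirit of Beurling–Malliavin multipliers [16], and rounding a measure to the roots of a polynomial is standard [17].

Section 2 analyzes one filtering step. Section 3 studies the Lanczos polynomial, and Section 4 turns it into a sequence of ideal filters. Section 5 shows that filters computed from the spectral density do the same work, which proves Theorem 1.1. Section 6 treats pseudo-hermitian Hamiltonians, and Section 7 gives limiting examples.

## 2. Subspace iteration with locking

We fix $C=10^6$ and take $\ell_0$ large enough for the elementary inequalities below.

Both theorems fit one setting. The matrix $\mathcal A$ is hermitian of order $n\le1/\delta$, with $\|\mathcal A\|\le1$ and eigenvalues at least $\delta/2$ apart. Filters are polynomials in $Z$, where $Z=\mathcal A$ or $Z=\mathcal A^2$. The distinct eigenvalues of $Z$ form a set

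$$
\Lambda=\{\lambda_1<\dots<\lambda_N\}\subset[0,1].
$$

They are at least $\delta$ apart and have multiplicity at most two. In Theorem 1.1, $\mathcal A=Z=A$.

All random vectors are independent centered complex Gaussians. *Starting vectors* have a common covariance between $\delta I$ and $I$. *Probes* have a common covariance between $I/2$ and $2I$. In Theorem 1.1 both covariances are $I$.

Let $\mathcal Y$ be the span of the locked vectors. Let $\mathcal A'$ be the compression of $\mathcal A$ to $\mathcal Y^\perp$, and let $Z'$ be $\mathcal A'$ or $\mathcal A'^2$ accordingly. The following step extracts refined Ritz vectors [18].

> **Algorithm 1. One filtering step with polynomial $g$ and width $k$**
>
> 1. Draw $\min(k,\dim\mathcal Y^\perp)$ starting vectors and project them on $\mathcal Y^\perp$, giving $G$.
> 2. Compute the Ritz values of $\mathcal A'$ on $\mathcal W=\operatorname{range}\,g(Z')G$.
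> 3. For each Ritz value $\vartheta$, find the unit $x\in\mathcal W$ minimizing $\|(\mathcal A'-\vartheta)x\|$. Accept $x$ if this residual is at most $4\delta^{12}$ and no value accepted in this step lies within $\delta/10$ of $\vartheta$.
> 4. Add the accepted vectors to $\mathcal Y$.

**Lemma 2.1.** *After any sequence of such steps, the eigenvalues of $\mathcal A'$ lie within $4\delta^9$ of distinct eigenvalues of $\mathcal A$, which we call* unlocked. *Rayleigh–Ritz on $\mathcal Y$ returns all other eigenpairs of $\mathcal A$, with eigenvalue errors and sines of angles at most $\delta^7$. A step locks every eigenvalue of $\mathcal A'$ whose unit eigenvector is within $\delta^{12}$ of $\mathcal W$.*

*Proof.* Put $\epsilon=\delta^{12}$. By induction, the eigenvalues of $\mathcal A'$ are at least $\delta/3$ apart. If $(\vartheta,x)$ passes the residual test, then $\vartheta$ is within $4\epsilon$ of one eigenvalue of $\mathcal A'$ and at least $\delta/4$ from the others. The sine of the angle between $x$ and the corresponding eigenvector is therefore at most $16\epsilon/\delta$. The second test keeps exactly one pair for each eigenvalue arising in this way.

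Suppose that an eigenvector with eigenvalue $\alpha$ is within $\epsilon$ of $\mathcal W$. Then some unit $w\in\mathcal W$ has $\|(\mathcal A'-\alpha)w\|\le2\epsilon$. Hence a Ritz value lies within $2\epsilon$ of $\alpha$, and it passes the residual test. This proves the last assertion.

Let $X$ hold the accepted vectors and $V$ the corresponding eigenvectors. With suitable phases, $\|X-V\|\le23\sqrt n\,\epsilon/\delta\le\delta^{10}$. The direct rotation [19] is a unitary $\mathcal U$ that maps $\operatorname{range}V$ onto $\operatorname{range}X$, with $\|\mathcal U-I\|\le2\delta^{10}$. The matrix $\mathcal U\mathcal A'\mathcal U^*$ leaves $\operatorname{range}X$ invariant and is within $4\delta^{10}$ of $\mathcal A'$. Deflation thus moves the remaining eigenvalues by at most $4\delta^{10}$, and discards an off-diagonal block of at most that norm.

At most $n$ steps lock anything, so both errors sum to at most $4\delta^9$. By Weyl's inequality, the Ritz values on $\mathcal Y$ match the locked eigenvalues to within $4\delta^9$. Their residuals are at most $4\delta^9$, and dividing by the gap bounds the angles. ∎

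**Lemma 2.2.** *Let $\tau>0$. Suppose that $|g|>\tau$ at no more than $k$ eigenvalues of $Z'$, counted with multiplicity. With probability at least $1-2\delta^3$, Algorithm 1 locks all eigenvalues at which $|g|\ge\delta^{-17}\tau$.*

*Proof.* We may assume $k\le\dim\mathcal Y^\perp$. Work in an eigenbasis of $\mathcal A'$. Let $G_1$ consist of $k$ rows of $G$, including all rows where $|g|>\tau$.

A standard complex Gaussian $k\times k$ matrix has smallest singular value below $\delta^2$ with probability at most $k\delta^4$ [20]. Together with Markov's inequality for $\|G\|_F^2$, this gives $\|G_1^{-1}\|\le\delta^{-5/2}$ and $\|G\|\le\delta^{-5/2}$ with the stated probability.

Let $v$ be an eigenvector at which $|g|\ge\delta^{-17}\tau$. One column $y$ of $GG_1^{-1}$ agrees with $v$ on the selected rows. A multiple of $g(Z')y$ is then within $\delta^{17}\|y\|\le\delta^{12}$ of $v$, and Lemma 2.1 applies. ∎

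## 3. Properties of the Lanczos polynomial

The Lanczos run in the hypothesis is used only in the analysis. Its Ritz values are the Gauss nodes of a probability measure on $\Lambda$ whose masses are all at least $\delta^2$.

Since $T<N$, the interval $(-\infty,\theta_1)$ and every interval $(\theta_j,\theta_{j+1})$ contain a point of $\Lambda$. To recall the argument, let $P=\prod_j(x-\theta_j)$. If an interval contained no such point, then $P^2/(x-\theta_1)$, respectively $P^2/((x-\theta_j)(x-\theta_{j+1}))$, would be nonnegative and not identically zero on $\Lambda$. Its integral vanishes by orthogonality, a contradiction. Condition (1.2) now forces

$$
\lambda_1<\theta_1<\lambda_2<\dots<\lambda_s<\theta_s<\lambda_{s+1}. \tag{3.1}
$$

We use the coordinate $x=\lambda-\theta_s$ and reflect the Ritz values on the left of $\theta_s$ to the right. Put

$$
J=\{j:|j-s|\ge2\},\qquad t_j=|\theta_j-\theta_s|.
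$$

The separation property gives $(|j-s|-1)\delta\le t_j\le1$. Define

$$
\psi(y)=\tfrac12\log\big((1-y)^2+\delta^4\big),\qquad
u(x)=\sum_{j\in J}\psi(x/t_j),\qquad
U(X)=\sum_{j\in J}\log(1+X/t_j).
$$

Thus $u$ is a regularized logarithm of the reflected Lanczos polynomial, and $U$ is a smoothed count of Ritz values. The function $U$ is increasing and concave, with $U(0)=0$. It satisfies

$$
U(\delta)\le2\sum_{i\le T}\frac1i\le4\ell,\qquad U(1)\le2\ell T,\qquad U(X)\le u(-X)\le U(X)+1. \tag{3.2}
$$

Call $\lambda\in\Lambda$ *exceptional* if $\lambda\le\lambda_s$ or if $\lambda$ is at distance less than $\delta$ from a Ritz value.

**Lemma 3.1.**

1. *If $\lambda$ is not exceptional, then $x\ge\delta$ and $u(x)\le4\ell$.*
2. *For $X\ge\delta$, at most $9+9U(X)$ exceptional points have $|x|\le X$.*
3. *If $i\le s-p$, then $U(\theta_s-\lambda_i)\ge p/2$.*

*Proof.* (1) The bound $x\ge\delta$ follows from (3.1). The Lagrange polynomial of the node $\theta_s$ is $L=\prod_{j\ne s}a_j$, where $a_j=1-x/(\theta_j-\theta_s)$. The integral of $L^2$ is a Gauss weight, so it is at most $1$. Hence $|L|\le1/\delta$ on $\Lambda$.

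At a non-exceptional point every $|a_j|\ge\delta$, so $\prod_{j\in J}|a_j|\le\delta^{-3}$. Since $x>0$, we also have $|1-x/t_j|\le|a_j|$. Therefore $\psi(x/t_j)\le\log|a_j|+\delta^2/2$, and $u(x)\le3\ell+1$.

(2) Assign $\theta_i$ to $\lambda_i$ for $i\le s$, and assign a nearest Ritz value to each other exceptional point. Each Ritz value is used at most three times. If $|x|\le X$, the assigned value is within $2X$ of $\theta_s$. There are at most $3+U(2X)/\log2\le3+3U(X)$ such Ritz values.

(3) By (3.1), each of $j=i,\dots,s-2$ contributes at least $\log2$. ∎

Lemma 3.1 bounds $u$ away from the exceptional points, but gives no decay. We create decay by giving the root $t_j$ a weight that grows like $\log t_j$, and by adding a root at $3t_j/2$. For integers $r\ge0$ put

$$
\Phi_r(x)=\sum_{j\in J}\Big[\Big(r+1+\log\frac{t_j}{\delta}\Big)\psi\Big(\frac x{t_j}\Big)+\psi\Big(\frac{2x}{3t_j}\Big)\Big].
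\tag{3.3}
$$

Note that $\Phi_{r+1}=\Phi_r+u$. The next inequality is the key to the proof.

**Theorem 3.2.** *For $\delta\le x\le1$,*

$$
\Phi_r(x)\le\Big(r+1+\log\frac x\delta\Big)u(x)-\frac{U(x)}{10}. \tag{3.4}
$$

*If $r+1\le2\ell$ and $X\ge0$, then*

$$
U(X)\le\Phi_r(-X)\le4\ell\,(U(X)+1). \tag{3.5}
$$

*Proof.* For negative arguments all terms of (3.3) are nonnegative, and the weights lie in $[1,3\ell]$. So (3.5) follows from (3.2).

For (3.4), write $\log(t_j/\delta)=\log(x/\delta)-\log(x/t_j)$. It suffices to prove

$$
h(y):=\psi(2y/3)-\psi(y)\log y\le-\tfrac1{10}\log(1+y)\qquad(y\ge\delta).
$$

*Case $\delta\le y\le1$.* Here $\psi(y)\le0$, so $h(y)\le\psi(2y/3)$. Moreover $(1-2y/3)^2+\delta^4\le1-y/3$. Thus $h(y)\le-y/6$.

*Case $1\le y\le2$.* We have $-\psi(y)\log y\le-(y-1)\log(y-1)\le1/e$ and $\psi(2y/3)\le-\log2$. Thus $h(y)<-0.3<-\frac1{10}\log3$.

*Case $y\ge2$.* We have $0\le\psi(y)\le\log y$, and expanding the squares gives $\psi(2y/3)\le\psi(y)-\log\frac32$. Hence

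$$
h(y)\le\psi(y)(1-\log y)-\log\tfrac32 .
$$

For $y\le e$, this is at most $\frac14-\log\frac32<-\frac1{10}\log(1+e)$. For $e\le y\le e^2$, it is at most $-\log\frac32<-\frac1{10}\log(1+e^2)$. For $y\ge e^2$, it is at most $-\log(y-1)\le-\frac12\log(1+y)$. ∎

Inequality (3.4) gives a dichotomy for an eigenvalue far from $\theta_s$. If $u$ is small there, the eigenvalue is damped. If $u$ is large there, a filter of low degree separates it, and it can be locked early.

## 4. From the Lanczos polynomial to a sequence of filters

Set

$$
m=C\ell^4,\qquad b_r=2^rp,\qquad \tau_r=\frac{b_r}{240\ell}.
$$

Let $R$ be the least integer with $b_R\ge2\ell T$. Then $b_R<4\ell T$ and $R+1\le2\ell$. Define $X_r$ by $U(X_r)=b_r$. By (3.2), $X_r\ge\delta$ and $X_R\ge1$. Finally let

$$
\Lambda_{R+1}=\Lambda,\qquad\Lambda_r=\{\lambda\in\Lambda:\Phi_r(\lambda-\theta_s)\le\tau_r\}\quad(0\le r\le R).
$$

The stages will run from $r=R$ down to $r=0$, and stage $r$ must lock everything outside $\Lambda_r$. By (3.5) and Lemma 3.1(3),

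$$
\lambda_1,\dots,\lambda_{s-p}\notin\Lambda_0. \tag{4.1}
$$

**Theorem 4.1.** *Let $0\le r\le R$. No point of $\Lambda_{r+1}$ lies below $\theta_s-X_r$. There is a polynomial $q_r$, positive on $\mathbb R$ and of degree at most $mT/(2b_r)$, with the following properties.*

- *(a) $q_r(\lambda)\le\frac12e^{-10\ell^2}$ if $\lambda\in\Lambda_{r+1}$ and $\lambda>\theta_s+X_r$.*
- *(b) $q_r(\lambda)\le\frac12$ for all but $10b_r$ points of $\Lambda_{r+1}$.*
- *(c) $q_r(\lambda)\ge e^{\ell^2}$ if $\lambda\in\Lambda\setminus\Lambda_r$.*
- *(d) $|q_r(z)|\le e^{m/2}$ for complex $z$ with $|z-\theta_s|\le32X_r$.*
- *(e) $\log q_r$ is $\delta^{-5}$-Lipschitz on $\mathbb R$.*

*Proof.* **Step 1: bounds on $\Phi_r$.** Let $\lambda\in\Lambda_{r+1}$ have $|x|>X_r$. This forces $r<R$. If $x<0$, then (3.5) gives $\Phi_{r+1}(x)>b_r>\tau_{r+1}$, which is impossible. This proves the first assertion.

For $x>X_r$ we claim that

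$$
\Phi_r(x)\le-2\tau_r. \tag{4.2}
$$

If $u(x)\le4\tau_r$, then (3.4) gives $\Phi_r(x)\le12\ell\tau_r-b_r/10=-b_r/20$. If $u(x)>4\tau_r$, then

$$
\Phi_r(x)=\Phi_{r+1}(x)-u(x)\le2\tau_r-4\tau_r.
$$

So (4.2) holds in both cases.

At a non-exceptional point, Lemma 3.1(1), (3.4) and $p\ge C\ell^3$ give

$$
\Phi_r(x)\le12\ell^2\le\tau_r/2. \tag{4.3}
$$

**Step 2: rounding.** Let $\gamma=4\ell^2/\tau_r=960\ell^3/b_r$. By (3.3),

$$
\gamma\Phi_r(x)=\int2\psi(x/t)\,d\sigma(t)
$$

for a positive atomic measure $\sigma$ on $[\delta,3/2]$ of mass at most $2\gamma\ell T$. Let $\sigma'$ have distribution function $\lfloor\sigma([0,t])\rfloor$. Its masses are integers, so we may define

$$
Q(x)=\prod_t\big((1-x/t)^2+\delta^4\big)^{\sigma'(\{t\})},\qquad
q_r(\lambda)=e^{-2\ell^2-19\ell}\,Q(\lambda-\theta_s).
$$

The degree is at most $4\gamma\ell T\le mT/(2b_r)$.

For $|x|\le1$, the function $t\mapsto2\psi(x/t)$ on $[\delta,3/2]$ takes values in $[-4\ell,3\ell]$ and has at most two monotone pieces. The distribution functions of $\sigma$ and $\sigma'$ differ by less than $1$. Integration by parts therefore gives

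$$
|\log Q(x)-\gamma\Phi_r(x)|\le4\ell+14\ell=18\ell. \tag{4.4}
$$

**Step 3: the five properties.** Property (a) follows from (4.2) and (4.4).

By (4.3) and (4.4), $q_r\le e^{-\ell}$ at non-exceptional points. By Lemma 3.1(2), at most $10b_r$ exceptional points have $|x|\le X_r$. Together with (a), this proves (b).

Outside $\Lambda_r$ we get $\log q_r\ge2\ell^2-37\ell\ge\ell^2$, which is (c).

For (d), we have $|Q(z)|\le Q(-|z|)$. The function $t\mapsto\psi(-|z|/t)$ is positive and nonincreasing, and $\sigma'([0,t])\le\sigma([0,t])$. For $|z|\le32X_r$, (3.5) and the concavity of $U$ then give

$$
\log|Q(z)|\le\gamma\Phi_r(-|z|)\le4\gamma\ell(32b_r+1)\le m/2 .
$$

For (e), $Q$ has at most $\ell T\le\delta^{-2}$ quadratic factors, and the logarithm of each is $\delta^{-3}$-Lipschitz. ∎

Stage $r$ thus needs width $O(b_r)$ and degree $O(\ell^4T/b_r)$. Early stages are wide and shallow, late stages are narrow and deep, and all have the same cost bound.

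**Remark 4.2.** If the $q_r$ are given, one call of Algorithm 1 per stage, with $g=q_r$ and $k=20b_r$, suffices by Lemma 2.2. This takes $O(\ell^5T)$ products in $O(\ell^4T/p)$ rounds. Computing the $q_r$ would, however, require the sequential Lanczos run that we want to avoid.

## 5. Choosing the filters from the spectral density

### 5.1. The density filter

Draw $C\ell$ probes and project them on $\mathcal Y^\perp$. Let $v_i$ be the unit eigenvectors of $\mathcal A'$, and $x_i\in[0,1]$ the corresponding eigenvalues of $Z'$. Let $c_i$ be the mean of $|v_i^*z|^2$ over the probes $z$. By the Chernoff bound for exponential variables, with probability at least $1-\delta^3$,

$$
\tfrac14\le c_i\le4\quad\text{for all }i. \tag{5.1}
$$

Let $\mu$ be the measure with mass $c_i$ at $x_i$. Run $D$ steps of the scalar Lanczos recurrence for $Z'$ on the block of probes, viewed as one long vector. This takes $O(D)$ rounds and gives the Gauss rule of $\mu$, with nodes $\xi_1<\xi_2<\cdots$ and weights $\hat c_j$. If the recurrence stops early, the rule is $\mu$ itself.

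Let $L_j$ be the Lagrange polynomials of the nodes. In both cases they are orthogonal in $L^2(\mu)$, with $\|L_j\|_\mu^2=\hat c_j$. Every polynomial $q$ of degree less than $D$ equals $\sum_jq(\xi_j)L_j$ in $L^2(\mu)$.

Let $\mathcal V$ be the real span of the polynomials

$$
\sum_{j:\ \xi_j\le\xi_1+2^{-a}}\xi_j^{\,i}\,L_j,\qquad0\le i<m,\quad0\le a\le2\ell .
$$

Its dimension is at most $3\ell m$. The *density filter of order $D$* is

$$
f=\sum_\nu e_\nu^2,
$$

where $(e_\nu)$ is an orthonormal basis of $\mathcal V$ in $L^2(\mu)$. It depends only on the nodes and weights, and its degree is less than $2D$. By orthonormality and Cauchy–Schwarz,

$$
\int f\,d\mu\le3\ell m,\qquad f(x)\ge\frac{g(x)^2}{\|g\|_\mu^2}\quad(0\ne g\in\mathcal V). \tag{5.2}
$$

The first inequality says that $f$ is large at few eigenvalues. The next lemma says that $f$ is large wherever an ideal filter is close to its maximum.

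**Lemma 5.1.** *Assume (5.1). Let $x_0\in[0,1]$, $\rho\ge\delta$ and $b\ge1$. Let $q$ be a real polynomial with $\deg q+3\ell<D$, and put $q_*=\max_i|q(x_i)|$. Suppose that*

1. *every $x_i\ge x_0-\rho$, and $|q(x_i)|\le e^{-10\ell^2}$ whenever $x_i>x_0+\rho$;*
2. *at most $20b$ indices have $|q(x_i)|>1$, and $q_*^2\ge n$;*
3. *$|q(z)|\le e^{m/2}$ for complex $z$ with $|z-x_0|\le16\rho$.*

*Then $f(x_i)\ge1/(1600b)$ whenever $|q(x_i)|\ge q_*/2$.*

*Proof.* We approximate $q$ by an element of $\mathcal V$.

The Gauss rule is exact for $q(x)^2((x-x_0)/\rho)^{6\ell}$. By hypothesis 1, the integral of this polynomial is at most

$$
4nq_*^2+4ne^{-20\ell^2}e^{6\ell^2}\le5q_*^2/\delta .
$$

Since $2^{6\ell}\ge\delta^{-4}$, it follows that

$$
\sum_{|\xi_j-x_0|>2\rho}\hat c_j\,q(\xi_j)^2\le5\delta^3q_*^2. \tag{5.3}
$$

The sum over all nodes equals $\|q\|_\mu^2\ge q_*^2/4$. Hence some node lies within $2\rho$ of $x_0$. As the nodes lie in the convex hull of the $x_i$, we obtain $x_0-\rho\le\xi_1\le x_0+2\rho$.

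If $3\rho\le1$, choose $a$ with $3\rho\le2^{-a}<6\rho$. Otherwise choose $a=0$. In either case $0\le a\le2\ell$. The nodes $\xi_j\le\xi_1+2^{-a}$ include all nodes within $2\rho$ of $x_0$, and they all lie within $8\rho$ of $x_0$.

Let $\pi$ be the Taylor polynomial of $q$ at $x_0$ of degree less than $m$. By hypothesis 3 and Cauchy's estimate,

$$
|q(x)-\pi(x)|\le2^{1-m}e^{m/2}\le\delta^2\qquad\text{for }|x-x_0|\le8\rho .
$$

Put $g=\sum_{\xi_j\le\xi_1+2^{-a}}\pi(\xi_j)L_j\in\mathcal V$. By (5.3),

$$
\|q-g\|_\mu^2\le4n\delta^4+5\delta^3q_*^2\le9\delta^3q_*^2 .
$$

Since $c_i\ge1/4$, we get $|g(x_i)|\ge q_*/4$ whenever $|q(x_i)|\ge q_*/2$. Hypothesis 2 gives $\|q\|_\mu^2\le84bq_*^2$, so $\|g\|_\mu\le10\sqrt b\,q_*$. The claim follows from (5.2). ∎

### 5.2. The complete workflow

> **Algorithm 2. Subspace iteration with density filters**
>
> **Input:** $T$, $p$, $\ell$, and products with $\mathcal A$.
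>
> 1. Set $\mathcal Y=\{0\}$. Define $m$, $b_r$ and $R$ as in Section 4.
> 2. For $r=R,R-1,\dots,0$, repeat the following $2m$ times, as long as $\mathcal Y^\perp\ne\{0\}$:
>    - compute the density filter $f$ of order $D_r=\lceil mT/b_r\rceil$ from fresh probes;
>    - call Algorithm 1 with $g=f^{25\ell}$ and width $k_r=C\ell mb_r$.
> 3. Return the Ritz pairs of $\mathcal A$ on $\mathcal Y$.

Each call performs $25\ell$ steps of ordinary subspace iteration, with the same filter $f$ applied to every column.

*Proof of Theorem 1.1.* We argue in the general setting of Section 2. There are at most $4\ell m\le1/\delta$ repetitions. Each uses fresh randomness. With probability at least $1-3\delta^2$, both (5.1) and the conclusion of Lemma 2.2 therefore hold in all of them. Assume this event.

**What one repetition locks.** By (5.1) and (5.2), at most $38400\,\ell mb_r\le k_r$ indices have $f(x_i)>1/(3200b_r)$. Since $2^{25\ell}\ge\delta^{-17}$, Lemma 2.2 shows that the repetition locks every index with

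$$
f(x_i)\ge\frac1{1600b_r}. \tag{5.4}
$$

**What one stage locks.** Call $\lambda\in\Lambda$ *active* if it comes from an unlocked eigenvalue of $\mathcal A$. We prove by downward induction that all active points lie in $\Lambda_r$ after stage $r$. During that stage they lie in $\Lambda_{r+1}$.

By Lemma 2.1, each $x_i$ is within $\delta^6$ of its active point, and each active point accounts for at most two indices. By Theorem 4.1(e), the values of $q_r$ at $x_i$ and at its active point differ by a factor of at most $e^\delta$.

Suppose that some active point lies outside $\Lambda_r$. We apply Lemma 5.1 with

$$
q=q_r,\qquad x_0=\theta_s,\qquad\rho=2X_r,\qquad b=b_r .
$$

Hypothesis 1 follows from the first assertion of Theorem 4.1 and from (a). Hypothesis 2 follows from (b) and (c), and hypothesis 3 is (d). The degree condition holds because

$$
D_r-\deg q_r\ge\frac{mT}{2b_r}>\frac m{8\ell}>3\ell .
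$$

By Lemma 5.1 and (5.4), the repetition removes every active point at which $q_r$ is at least $2/3$ of its maximum over the active points.

That maximum is at most $e^{m/2}$ at the start of the stage, by (a) and (d). By (c), it is at least $e^{\ell^2}$ while an active point remains outside $\Lambda_r$. Since $(2/3)^{2m}e^{m/2}<1$, no such point survives $2m$ repetitions. This completes the induction.

By (4.1), the points $\lambda_1,\dots,\lambda_{s-p}$ are locked at the end. Lemma 2.1 gives the stated accuracy.

**Cost.** We have $D_r\le2mT/b_r$. A repetition of stage $r$ takes $O(\ell D_r)$ rounds and $O(\ell D_rk_r)=O(\ell^2m^2T)$ products. Summing over the repetitions and stages gives $O(\ell^3m^3T)=O(\ell^{15}T)$ products. The number of rounds is

$$
O\Big(\ell m^2T\sum_rb_r^{-1}\Big)=O(\ell^9T/p).
$$

The final Rayleigh–Ritz step takes one round and fits within the product bound. ∎

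The longest density estimate has $O(\ell^4T/p)$ steps. For $p\gg\ell^4$, the algorithm never performs a Lanczos run of length comparable to $T$.

## 6. Extension to pseudo-hermitian Hamiltonians

As in [1], we fold the spectrum by filtering with $H^2$. We extract eigenpairs in the definite inner product of $M=SH$, so no indefinite Gram matrix is inverted.

*Proof of Theorem 1.2.* The matrix

$$
\mathcal A=M^{1/2}HM^{-1/2}=M^{1/2}SM^{1/2}
$$

is hermitian, and its eigenvalues $\pm\omega_j$ satisfy $\kappa^{-1}\le\omega_j\le1$. They are at least $\delta/2$ apart. Thus $\mathcal A$ and $Z=\mathcal A^2$ fit Section 2, with $N=n/2$.

Under the map $x\mapsto M^{1/2}x$, running Algorithm 2 on $H$ in the $M$-inner product is the same as running it on $\mathcal A$. A product with $M$ is a product with $H$ followed by sign changes. The inner products therefore increase the cost only by a constant factor.

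Standard Gaussian vectors are mapped to covariance $M$, which is admissible for starting vectors. For probes we use $g(M)z$, where $z$ is standard Gaussian and $g$ is a real polynomial with

$$
|g(x)-x^{-1/2}|\le\tfrac14\qquad\text{on }[\kappa^{-1},1].
$$

The mapped covariance $Mg(M)^2$ then lies between $I/2$ and $2I$.

We may assume $\kappa\ge2$. The function $x^{-1/2}$ is bounded by $\sqrt{2\kappa}$ in the ellipse with foci $\kappa^{-1}$ and $1$ that passes through $1/(2\kappa)$. This ellipse has Bernstein parameter at least $1+\kappa^{-1/2}$, so a truncated Chebyshev series of degree $O(\ell\sqrt\kappa)$ serves as $g$. All $O(\ell^6)$ probes can be generated in one block at the start, which gives the additional cost.

Section 5.2 now applies, and it locks both $\omega_j$ and $-\omega_j$ for $j\le s-p$. Passing back to Euclidean angles multiplies the bound $\delta^7$ of Lemma 2.1 by at most $\sqrt\kappa$. ∎

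## 7. Limiting examples

Three features of Theorem 1.1 cannot be improved within the usual model of filtering, which we now define. A *filtering plan* is a sequence of steps $(q,k)$, in each of which $|q|\le1$ at all but $k$ unlocked eigenvalues. A step locks the eigenvalues at which $|q|\ge2$. It costs $k(1+\deg q)$ products and $1+\deg q$ rounds. The plan may depend on the spectrum. The lower bounds below concern this model only.

**Proposition 7.1.** *For every large $D$ there are hermitian matrices of order $O(D^4)$ with simple spectrum and the following properties. In each case Lanczos starts from a vector with equal eigencomponents.*

1. *(The targets cannot be scattered.) Here $\ell=O(\log D)$. A Krylov space of dimension $O(D\ell)$ contains $D+1$ eigenvectors to accuracy $\delta$, but every plan that locks them needs at least $D^2/5$ products.*
2. *(The round count is nearly optimal.) Here $\ell=O(\log D)$, and (1.2) holds with $s=2p=2D$ and $T=O(D^2\ell)$. Every plan that locks an eigenvalue with fewer than $D^3$ products needs at least $D/5=\Omega(T/(p\ell))$ rounds.*
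3. *(Dependence on the separation is needed.) Condition (1.2) holds with $s=2D$ and $T=3D$, but every plan that locks $D$ eigenvalues needs at least $D^2/5$ products.*

*Proof.* We work on $[-1,1]$, which can be rescaled to $[0,1]$, and write eigenvalues as $-\cos\alpha$. Take a background of $D$ clusters. Cluster $j$ has $D^3$ eigenvalues, with angles equispaced within $\beta$ of $(j-\frac12)\pi/D$, where $0<\beta\le\pi/(4D)$. The Chebyshev polynomial $C_D$ satisfies $C_D^2\le\sin^2(D\beta)\le\frac12$ on the background.

Consider a plan with fewer than $D^3$ products. At each step, every cluster contains a point where $|q|\le1$. Every angle in $[0,\pi]$ is within $3\pi/(4D)$ of such a point. Bernstein's inequality gives

$$
\|q\|_{[-1,1]}\le1+\frac{3\pi\deg q}{4D}\,\|q\|_{[-1,1]} .
$$

A step that locks anything therefore has $\deg q>D/5$, and it locks at most $k$ eigenvalues. This proves all three lower bounds. It remains to add the target eigenvalues.

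For (1), take $\beta=\pi/(4D)$ and add the angles $j\pi/D$, $0\le j\le D$. Their Lagrange polynomials are $O(\log D)$ on $[-1,1]$. Multiplying by $C_D^{2t}$ with $t=O(\ell)$ preserves the values at the targets and makes the values on the background smaller than $\delta^3$.

For (2), keep this $\beta$ and instead add $2D$ angles equispaced in $[0,\pi/(16D)]$. There $C_D^2>0.9$. The Lagrange polynomials are at most $(2/\delta)^{2D}$ on $[-1,1]$, so the same construction works with $t=O(D\ell)$ after normalization. The min–max principle gives (1.2).

For (3), use the targets of (2) and let $\beta\to0$. Each Lagrange polynomial times $C_D$ has degree less than $3D$ and tends to zero on the background. The gap $\lambda_{s+1}-\lambda_s$ stays bounded below, so (1.2) holds for small $\beta$. ∎

## 8. Conclusion

For hermitian matrices with simple spectrum, subspace iteration with locking recovers all but the last $p$ of the smallest eigenpairs found by single-vector Lanczos, provided that $p\ge C\ell^3$. Up to factors polylogarithmic in the dimension, the accuracy and the eigenvalue separation, it needs the same number of matrix–vector products and $p$ times fewer rounds. The same holds for definite pseudo-hermitian Hamiltonians, with the additional setup cost of Theorem 1.2.

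This gives a theoretical answer to the question in [1] about the size of the search space. A fixed, geometrically decreasing sequence of widths suffices, as long as the filter is recomputed from the density of the unlocked spectrum. It remains open whether the logarithmic factors can be reduced to a practical size, and whether the comparison survives in finite precision.
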